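# The Exact Phase Transition of the Lifted Atomic Norm ISAC Receiver for Long Messages and Well-Separated Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many samples lifted atomic norm minimization (LANM) needs in a pilot-free integrated sensing and communication (ISAC) receiver. The receiver takes $L$ noiseless samples at each of $N_r$ antennas. It must recover the angles, delays and Doppler shifts of $K$ off-grid targets, together with $T$ data coefficients per target. We assume a code with independent bounded or Gaussian entries, independent random messages, a sufficiently large constant separation, and polylogarithmic lower bounds on $T$ and $L/K$. For each fixed $N_r$, we prove that with high probability LANM succeeds if $L\ge(1+\epsilon)\Lambda T$ and fails if $KT/N_r\le L\le(1-\epsilon)\Lambda T$. The number $\Lambda$ depends only on the angles of arrival and can be computed by semidefinite programming. For at least $N_r$ equally spaced angles, the threshold is two observations per unknown coefficient. Under the same assumptions we give an explicit sufficient condition whose constants do not depend on the array sizes. This condition also suffices against white jammers of any power that are well separated in angle from the targets and from each other.

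## I. Introduction

A bistatic ISAC receiver without pilots knows neither the channel nor the transmitted data. It has to estimate both from the same echoes, and the number of samples this takes limits both the data rate and the number of targets.

Atomic norm minimization recovers separated frequencies without a grid [2], [3]. For known waveforms it extends to delay–Doppler radar [4] and to MIMO radar [5]. On a grid, Dorsch and Rauhut [6] showed that the benefit of a receive array depends on how evenly the targets are spread in angle.

Unknown waveforms in a known subspace were treated by lifting in [7]. In one dimension, Yang, Tang and Wakin [8] proved recovery from order $KT$ samples, up to three logarithmic factors. A Hankel-based program [9] dispenses with random messages, and [10] studies a related multi-antenna model. The closest delay–Doppler guarantee is that of Suliman and Dai [11], for one antenna and order $KT$ samples, up to four logarithmic factors. These are all sufficient conditions with unspecified constants. Exact thresholds are known for block-sparse recovery with unstructured Gaussian matrices, where a few long blocks cost two measurements per unknown [13], [14].

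Valiulahi, Masouros and Petropulu [1] proposed LANM for MIMO ISAC; see also [12]. In our notation, their Theorem 1 asserts recovery when $(N_rL)^4\ge C\mu KT\log(10KT/\delta)$. Taken literally, this allows more unknown coefficients than observations. Their proof attaches an independent code vector to every point of a four-dimensional index set, so we read it as a requirement of order $\mu KT\log(KT/\delta)$ observations. In the physical model, however, all observations depend on the same code. If the targets share an angle of arrival, additional receive antennas provide no new equations for the data.

We analyze this dependent model and replace the sufficient condition by an exact threshold. The threshold contains no logarithm, no coherence factor and no unspecified constant, and the restriction $K<N_t$ of [1] is dropped. We also prove a guarantee with jammers, a case that [1] leaves open. In return, we need independent code entries, a large separation constant, and polylogarithmic lower bounds on $T$ and $L/K$. For short messages or small separations, our results do not replace those of [8] and [11].

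The proof uses the dual polynomials of [2], [3], [8] and the matrix concentration theory of [16], [17], which builds on [18]. Our certificate solves a linear system containing the Onsager correction of approximate message passing, and the definition of $\Lambda$ is modeled on the associated state evolution [14]. The factorization used to invert this system is a free-probability form of the Ihara–Bass identity. The role of the receive array resembles resource pooling in CDMA [15].

Throughout, $(\cdot)^*$ is the adjoint, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Differences of parameters are measured around the unit circle.

## II. System Model and Problem Formulation

Let $e_m(t)=m^{-1/2}(e^{i2\pi jt})_j$, where $j=-\frac{m-1}2,\dots,\frac{m-1}2$. A target has parameter $x=(\phi,\xi)\in[0,1)^4$. Here $\phi$ is its normalized angle of arrival (AoA), and $\xi=(\theta,\tau,v)$ contains its angle of departure, delay and Doppler shift. The four coordinates have sizes $(n_1,\dots,n_4)=(N_r,N_t,L,L)$, with $L$ odd. A coordinate of size one is omitted.

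Let $\mathsf F$ be the unitary DFT matrix, and put

$$b(\phi)=e_{N_r}(\phi),\qquad \Pi(\xi)=e_{N_t}(\theta)^{\mathsf T}\otimes\big[L\,\mathrm{diag}(e_L(v))\,\mathsf F^*\mathrm{diag}(e_L(-\tau))\,\mathsf F\big].$$

The bracket is the usual fractional time–frequency shift [4]. The observation is

$$y=\sum_{k=1}^K\alpha_k\,b(\phi_k)\otimes\Pi(\xi_k)Dh_k,\qquad \alpha_k\ne0,\quad h_k\in\mathbb C^T,\quad\|h_k\|=1. \tag{1}$$

The known code $D\in\mathbb C^{N_tL\times T}$ has one $L\times T$ block per transmit antenna. Distinct waveforms, as in [5], are needed to identify $\theta_k$. If all antennas send the same waveform, as in the observation formula of [1], then $\theta_k$ only rescales $\alpha_k$, and the model reduces to (1) with $N_t=1$.

Put $p(\xi)=e_{N_t}(\theta)\otimes e_L(-\tau)\otimes e_L(v)$ and $a(x)=b(\phi)\otimes p(\xi)$. Each entry of $\Pi(\xi)(I\otimes\mathsf F^*)$ is the corresponding entry of $p(\xi)$ times a constant of modulus $\sqrt L$. Hence $p(\xi)\mapsto\Pi(\xi)$ extends to a linear bijection $p\mapsto\Pi[p]$ with $\|\Pi[p]\|_F^2=L\|p\|^2$. Define $\mathcal X(b\otimes p\otimes h)=b\otimes\Pi[p]Dh$. Then

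$$y=\mathcal XU,\qquad U=\sum_k a(x_k)\otimes\alpha_kh_k. \tag{2}$$

The atomic norm $\|U'\|_{\mathcal A}$ is the least value of $\sum_j\|u_j\|$ over decompositions $U'=\sum_ja(x_j')\otimes u_j$. LANM is the program

$$\min_{U'}\|U'\|_{\mathcal A}\quad\text{subject to}\quad\mathcal XU'=y. \tag{3}$$

We say that it *recovers the scene* if $U$ is its only solution and (2) is the only decomposition attaining $\|U\|_{\mathcal A}$. It then identifies every $x_k$ and every product $\alpha_kh_k$.

## III. Exact Conditions of Solvability of the LANM Problem

Fix $0<\epsilon\le1/2$ and $0<\delta<1$, and write $\ell=\log(2N_tN_rLKT/\delta)$. The $x_k$ and $\alpha_k$ are deterministic.

**Assumption 1.** The entries of $\sqrt LD$ are independent, with mean zero and variance one. Either all have modulus at most $\sqrt\mu$, or all are real or complex Gaussian, in which case we set $\mu=1$.

**Assumption 2.** The $h_k$ are independent of each other and of $D$. Each is uniform on the complex unit sphere, or is a normalized vector of independent uniform symbols from a fixed QAM constellation. Constants may depend on that constellation.

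**Assumption 3** (with constant $C$). We have $T\ge C\ell$, $L\ge C\mu^2K\ell^4$, and

$$\mathrm{dist}(x_k,x_l):=\max_j n_j|x_{kj}-x_{lj}|\ge C\qquad(k\ne l).$$

When $N_rL\ge KT$, both size conditions follow from $T\ge CN_r\mu^2\ell^4$. Thus $K$ may be within a polylogarithmic factor of $L$.

We now define the threshold. Write $b_k=b(\phi_k)$. A *profile* consists of vectors $f_1,\dots,f_K\in\mathbb C^{N_r}$ and matrices $Z,Y_1,\dots,Y_K\in\mathbb C^{N_r\times m}$, for any $m$. It is *admissible* if, for all $k$ and $\phi$,

$$b_k^*f_k=1,\qquad\|b(\phi)^*[f_k,Y_k]\|\le1,\qquad\|b(\phi)^*Z\|\le1. \tag{4}$$

It has *load at most* $\lambda$ if

$$\mathcal N:=\sum_k\big[f_kf_k^*+(Y_k-Z)(Y_k-Z)^*\big]\preceq\lambda ZZ^*. \tag{5}$$

Let $\Lambda$ be the infimum of such $\lambda$ over admissible profiles. Informally, $f_k$ is the beam that a dual polynomial points at target $k$. The matrices $Y_k$ and $Z$ describe its random fluctuations at $\xi_k$ and away from the targets.

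**Theorem 1.** There is $C=C(\epsilon,N_r)$ such that the following hold under Assumptions 1–3.

(a) If $L\ge(1+\epsilon)\Lambda T$, then LANM recovers the scene with probability at least $1-\delta$.

(b) If $KT/N_r\le L\le(1-\epsilon)\Lambda T$, then with probability at least $1-\delta$ the true $U$ is not a solution of (3).

The lower limit in (b) only excludes systems with fewer observations than coefficients. For large arrays we have an explicit condition in terms of

$$\kappa=\Big\|\sum_kb_kb_k^*\Big\|.$$

**Theorem 2.** There is $C=C(\epsilon)$, independent of the array sizes, such that under Assumptions 1–3 LANM recovers the scene with probability at least $1-\delta$ whenever

$$L\ge2(1+\epsilon)\kappa T. \tag{6}$$

**Proposition 1.** Let $K_0$ be the largest number of targets sharing an AoA. Then

$$\max\{2K/N_r,\ 2K_0,\ \kappa/42\}\le\Lambda\le2\kappa.$$

The theorems are proved in Section VII and the proposition in Appendix A. The bounds on $\Lambda$ coincide, exactly or asymptotically, in the following cases.

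| Angles of arrival | Threshold in Theorem 1 |
|---|---|
| All equal, or $N_r=1$ | $L=2KT$ |
| On the grid $\mathbb Z/N_r$ | $L=2K_0T$ |
| Equally spaced, $K\ge N_r$ | $N_rL=2KT$ |
| Independent and uniform, $K\to\infty$ | $N_rL=(2+o(1))KT$ in probability |

The last row follows from $\mathbb E\|\sum_kb_kb_k^*-(K/N_r)I\|_F^2\le K$.

## IV. Optimality Conditions and Computation of the Threshold

From now on we absorb the phase of $\alpha_k$ into $h_k$, so that $\alpha_k>0$. The dual polynomial of $q\in\mathbb C^{N_rL}$ is $Q(x)=(a(x)^*\otimes I_T)\mathcal X^*q$. The following criterion is standard [3], [8]. Appendix A includes its proof.

**Proposition 2.** LANM recovers the scene if the map $q\mapsto(Q(x_k))_k$ is onto and some $q$ satisfies

$$Q(x_k)=h_k\ \text{ for all }k,\qquad\|Q(x)\|<1\ \text{ elsewhere}. \tag{7}$$

Conversely, if $U$ solves (3) and $\|U\|_{\mathcal A}=\sum_k\alpha_k$, then some $q$ satisfies $Q(x_k)=h_k$ for all $k$ and $\sup_x\|Q(x)\|\le1$.

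To compute $\Lambda$, use the variables $f_k$, $ZZ^*$, $Y_kZ^*$ and $Y_kY_k^*$. The only restriction on the last three is that they form a positive semidefinite $2\times2$ block matrix for each $k$. For fixed $\lambda$, condition (5) becomes a linear matrix inequality by a Schur complement. The inequalities in (4) concern univariate trigonometric polynomials and have exact semidefinite descriptions [19]. Bisection therefore finds $\Lambda$ with programs whose size depends only on $K$ and $N_r$.

## V. Robustness Against Jamming Signals

Suppose that the receiver observes $y+z$, where

$$z=\sum_{j=1}^M\rho_j\,b(\psi_j)\otimes g_j,\qquad\rho_j>0.$$

The waveforms $g_j$ are uniform on the unit sphere of $\mathbb C^L$, and independent of each other, of the code and of the messages. This includes white Gaussian jammers. Let $\|\cdot\|_{\mathcal J}$ be the atomic norm with atoms $b(\psi)\otimes g$, $\|g\|=1$. The noiseless form of the robust program of [1] is

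$$\min_{U',z'}\|U'\|_{\mathcal A}+\omega\|z'\|_{\mathcal J}\quad\text{subject to}\quad\mathcal XU'+z'=y+z. \tag{8}$$

**Theorem 3.** There is $C=C(\epsilon)$ with the following property. Suppose that Assumptions 1–3 and (6) hold, and that every $\psi_j$ is at least $C/N_r$ from every $\phi_k$ and from every other jammer. Take $\omega^2=(1-\epsilon/4)L/T$. With probability at least $1-\delta$, for all powers $\rho_j$, the pair $(U,z)$ is the only solution of (8), and the true decompositions are the only optimal ones.

If $(U,z)$ solves (8), then $U$ solves (3). So for scenes with $\Lambda=2\kappa$ that also satisfy the assumptions of Theorem 1, these jammers leave the threshold unchanged.

## VI. Conclusion

For long random messages, codes with independent entries and well-separated targets, LANM has a sharp threshold determined by the angles of arrival. Short messages, a message common to all targets, and codes with dependent entries are not covered. Our results concern the noiseless programs (3) and (8) themselves, and we make no claim about their fixed-order semidefinite relaxations.

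## VII. Proof of Theorems 1–3

Write $n=N_r$, $c=T/L$, $p_k=p(\xi_k)$ and $a_k=a(x_k)$. We identify an $n\times n$ matrix with its tensor product with an identity.

We first choose a small $\eta>0$, and then take $C$ large. The notation $O(\cdot)$ refers to the operator norm. Its constants depend on $\epsilon$, and in Theorem 1 also on $n$, but never on $\eta$.

For $B\in\mathbb C^{n\times n}$ and $N\in\mathbb C^{T\times T}$, Assumption 1 gives

$$\mathbb E\,\mathcal X^*B\mathcal X=B,\qquad\mathbb E\,\mathcal X(B\otimes pp^*\otimes N)\mathcal X^*=\frac{\mathrm{tr}N}{L}\,B\otimes\Pi[p]\Pi[p]^*. \tag{9}$$

Let $\mathcal P_k$ be the span of $p_k$ and its first partial derivatives. Because the indices are centered, these vectors are orthogonal. After normalization each satisfies $\|\Pi[p]\|^2\le3$, since the largest squared index is at most three times the mean squared index. Also $\Pi[p_k]\Pi[p_k]^*=I$.

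Let $P$ be the orthogonal projection of $\mathbb C^n$ onto the complement of all $b(\psi_j)$ and $b'(\psi_j)$. Without jammers, $P=I$.

We use three lemmas, proved in Appendices B–D.

**Lemma 1.** For every $\zeta>0$ the following holds for all $\Delta\ge\Delta(\zeta)$. Let the points $x_k$ have mutual distances at least $\Delta$. In coordinate $j$, take the span of the $j$th factor of $a_k$ and its derivative if $n_j\ge2\Delta$, and all of $\mathbb C^{n_j}$ otherwise. Let $u_k$ belong to the tensor product of these spaces. Then

$$\Big|\big\|\textstyle\sum_ku_k\big\|^2-\sum_k\|u_k\|^2\Big|\le\zeta\sum_k\|u_k\|^2.$$

If the jammers are at least $\Delta/n$ from each other and from the $\phi_k$, then also $\|(I-P)\sum_ku_k\|\le\zeta\|\sum_ku_k\|$.

**Lemma 2.** Let $B_1,B_2$ depend complex-linearly on $D$, and let

$$X=\begin{pmatrix}0&B_1\\B_2^*&0\end{pmatrix}\in\mathbb C^{d\times d},\qquad\Phi(N)=\mathbb EXNX^*,\qquad\Phi^*(N)=\mathbb EX^*NX.$$

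Suppose that $\|X\|_F\le\beta\|\sqrt LD\|_F$ for every matrix $D$. Suppose also that $\sum_{j\ge0}\|\Phi^j(I)\|^{1/2}$ and $\sum_{j\ge0}\|\Phi^{*j}(I)\|^{1/2}$ are at most $M_0$. Fix unit vectors $u,u'$, a Hermitian $\Xi$ with $\|\Xi\|\le1$, and $\zeta>0$.

Let $t\ge\log2d$, and let $\mu^2\beta^2t^4$ be small enough in terms of $M_0$ and $\zeta$. Then, with probability at least $1-12de^{-t}$, the inverse $G=(I-X+\mathbb EX^2)^{-1}$ exists and

$$\|G\|\le4M_0^4,\qquad|u^*(G-I)u'|\le\zeta,\qquad\Big|u^*\Big(G\Xi G^*-\sum_{j\ge0}\Phi^j(\Xi)\Big)u\Big|\le\zeta.$$

**Lemma 3.** For $0<t\le1$ there is $s=s(t,n)\in(0,t]$ with the following property. Suppose that an admissible profile satisfies $\mathcal N\preceq\lambda ZZ^*+s^2KI$, where $\lambda\ge K/n$. Then some admissible profile has load at most $(1+2t)\lambda$ and satisfies, for every $b=b(\phi)$,

$$ZZ^*\succeq s^{3/2}I,\qquad\|b^*Z\|^2\le1-s,\qquad\|b^*[f_k,Y_k]\|^2\le1-\tfrac s2\big(1-|b^*b_k|^2\big).$$

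### A. Construction of the dual polynomial

**Choice of beams.** We choose $\gamma>0$, positive definite matrices $R,V$, vectors $f_k$, matrices $E_k$ and subspaces $\mathcal B_k\subseteq\mathbb C^n$. With $F_k=I-E_k$ and $H_k=f_kf_k^*+F_kRF_k^*$, they will satisfy

$$b_k^*f_k=1,\qquad b_k^*E_k=b_k^*, \tag{10}$$

$$c\sum_k(f_kf_k^*+E_kRE_k^*)\preceq(1-\gamma)R,\qquad c\sum_kE_k^*VE_k\preceq(1-\gamma)V, \tag{11}$$

$$b^*Rb\le1-\gamma,\qquad b^*H_kb\le1-\gamma+\gamma|b^*b_k|^2\qquad(b=b(\phi)). \tag{12}$$

*Case I: Theorem 1(a).* Apply Lemma 3 with $t=\epsilon/10$ and $\lambda=(1+t)\Lambda$. From the resulting profile take

$$R=ZZ^*,\qquad F_k=Y_kZ^*R^{-1},\qquad\mathcal B_k=\mathbb C^n.$$

Condition (4) forces $b_k^*Y_k=0$, which gives (10). Since $Z^*R^{-1}Z\preceq I$, both (12) and the first part of (11) hold with $\gamma=s/2$.

Put $\mathcal M_0(B)=c\sum_kE_kBE_k^*$ and $V=\sum_{j\ge0}\mathcal M_0^{*j}(I)$. Then $\mathrm{tr}V=\sum_j\mathrm{tr}\,\mathcal M_0^j(I)=O(1)$ and $\mathcal M_0^*(V)=V-I$. The second part of (11) follows after decreasing $\gamma$.

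*Case II: Theorems 2 and 3.* Take

$$\gamma=\epsilon/8,\quad R=(1-\gamma)I,\quad V=I,\quad f_k=b_k,\quad E_k=b_kb_k^*,\quad\mathcal B_k=\mathrm{span}\{b_k,b'(\phi_k)\}.$$

By (6), both left sides in (11) are at most $2c\kappa I\preceq(1-4\gamma)I$. Also $H_k=R+\gamma b_kb_k^*$ and $c\omega^2=1-2\gamma$.

In both cases $1/\gamma$, $R^{\pm1}$, $V^{\pm1}$, $f_k$ and $E_k$ are $O(1)$. So is $c$ times the sum of the projections onto the $\mathcal B_k$. In Case I this is because $cK\le n/2$. In Case II the sum has norm at most $4\kappa$, because the normalized derivative of $b$ is $b$ times a fixed diagonal matrix of norm at most $\sqrt3$.

**Random signs.** Put $J=\lceil\eta^2T\rceil$. We may generate each message as $h_k=\sum_{j=1}^Js_{kj}h_{kj}$. Here the $h_{kj}$ are orthogonal, $\|h_{kj}\|^2=O(1/J)$, and the $s_{kj}$ are independent signs, independent of the $h_{kj}$. For QAM, split the coordinates into $J$ nearly equal blocks. For the sphere, use $J$ columns of a Haar unitary matrix, divided by $\sqrt J$.

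Similarly, write each $g_j$ as a Haar unitary matrix applied to $L$ signs, divided by $\sqrt L$. We condition on everything except $D$ and the vector $\mathbf s$ of all signs. Let $\Theta_k$ be the projection onto the span of $h_{k1},\dots,h_{kJ}$.

**The linear system.** Let $\Psi$ be the summation map on $\bigoplus_k\mathcal B_k\otimes\mathcal P_k\otimes\mathbb C^T$. Put

$$\Gamma=\Psi^*P\Psi,\qquad\tilde\Psi=P\Psi\Gamma^{-1},\qquad A=\mathcal X\Psi,$$

$$\mathbf E=\bigoplus_k\big[E_k\otimes p_kp_k^*\otimes(I-\Theta_k)+I\otimes I\otimes\Theta_k\big].$$

Lemma 1, with $\Delta>n$ in Case I, gives $\Gamma=I+O(\eta^3)$ and $\tilde\Psi=\Psi+O(\eta^3)$. Moreover, $\Psi^*\tilde\Psi=I$ exactly.

Let $\tilde b_j$ be the vector in the range of $I-P$ with $b(\psi_i)^*\tilde b_j=\delta_{ij}$ and $b'(\psi_i)^*\tilde b_j=0$ for all $i$. Lemma 1 for the points $(\psi_j,0)$ gives $[\tilde b_j]_j=[b(\psi_j)]_j+O(\eta^3)$. Define

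$$q_0=\omega\sum_j\tilde b_j\otimes g_j,\qquad\mathbf f=(f_k\otimes p_k\otimes h_k)_k,$$

with $q_0=0$ if there are no jammers.

Fix a test point $x$ and put $\Psi_0=a(x)\otimes I_T$. We use Lemma 2 with

$$B_1=\mathcal X[\tilde\Psi,\ 0],\qquad B_2=\mathcal X[-\Psi\mathbf E^*,\ \Psi_0].$$

Once $G$ is known to exist, set $(q,w,w_0)=G(q_0,\mathbf f,0)$. Write $\mathcal K(N)=\mathbb EANA^*$. By (9), the three equations are

$$q=q_0+PA\Gamma^{-1}w+P\mathcal K(\Gamma^{-1}\mathbf E)q, \tag{13}$$

$$\mathbf EA^*q+(I-\mathbf E)w=\mathbf f, \tag{14}$$

$$Q(x)=\Psi_0^*\tilde\Psi w+w_0. \tag{15}$$

The first two determine $q$ and $w$, which therefore do not depend on $x$.

**Hypotheses of Lemma 2.** By (9), $\mathcal K(I)=O(1)$. Since $\mathcal K$ is completely positive, it is $O(1)$ as a map. The maps $\Phi$ and $\Phi^*$ exchange the two diagonal blocks, and $\Phi(I)$ and $\Phi^*(I)$ are $O(1)$. Their squares act on the first block by

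$$\mathcal M(N)=P\mathcal K\big(\Gamma^{-1}\mathbf E\,\mathbb E[A^*NA]\,\mathbf E^*\Gamma^{-1}\big)P,\qquad\mathcal M'(N)=\mathcal K\big(\mathbf E^*\tilde\Psi^*\,\mathbb E[\mathcal X^*N\mathcal X]\,\tilde\Psi\mathbf E\big).$$

Each $\mathcal B_k$ is invariant under $R$ and $V$. Hence $\Psi^*R\Psi=\bigoplus_kR+O(\eta^3)$, and likewise for $V$. The terms involving $\Theta_k$ contribute $O(J/T)$ by (9). Thus

$$\mathcal M(R)=cP\sum_kE_kRE_k^*P+O(\eta),\qquad\mathcal M'(V)=c\sum_kE_k^*VE_k+O(\eta). \tag{16}$$

Either $P=I$ or $R$ is scalar. So (11) gives $\mathcal M(R)\preceq(1-\gamma/2)R$ and $\mathcal M'(V)\preceq(1-\gamma/2)V$. By positivity the iterates decay geometrically, and $M_0=O(1)$.

The spaces $\mathcal B_k\otimes\mathcal P_k$ have total dimension $O(K)$, and $\|\Pi[p]D\|_F^2\le3\|D\|_F^2$ for each basis vector $p$. Hence $\beta^2=O(K/L)$. By Assumption 3, we may use Lemma 2 with $\zeta=\eta^3$ and with $t$ any prescribed constant multiple of $\ell$.

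**Interpolation.** If $u^*\mathbf E=u^*$, then (14) gives $u^*A^*q=u^*\mathbf f$. By (10), this applies to $u=a_k\otimes h$ in the $k$th summand, for every $h$. Therefore $Q(x_k)=h_k$.

It also applies to $u=\partial a(x_k)\otimes h_k$ for any first partial derivative $\partial$, because $\Theta_kh_k=h_k$. Hence

$$\partial\|Q\|^2(x_k)=2\,\mathrm{Re}\,\partial a(x_k)^*(f_k\otimes p_k)=0. \tag{17}$$

The last equality holds because $\mathrm{Re}\,a(x)^*(f_k\otimes p_k)$ is maximal at $x_k$, by (10) and (12).

Put $\hat Q(\phi)=\omega^{-1}(b(\phi)^*\otimes I_L)q$. Equation (13) gives $(I-P)q=q_0$, so $\hat Q(\psi_j)=g_j$ and $\hat Q'(\psi_j)=0$.

The identities for $Q(x_k)$ and $\hat Q(\psi_j)$ remain true with arbitrary vectors in place of $h_k$ and $g_j$ in $\mathbf f$ and $q_0$. Thus the map $q\mapsto((Q(x_k))_k,(\hat Q(\psi_j))_j)$ is onto.

### B. Certifying the strict inequality

**The covariance.** Write $(q_0,\mathbf f,0)=S\mathbf s$. Then $\Xi:=TSS^*=\mathrm{diag}(\Xi_1,\Xi_2,0)$, where

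$$\Xi_1=c\omega^2\sum_j\tilde b_j\tilde b_j^*,\qquad\Xi_2=\bigoplus_kf_kf_k^*\otimes p_kp_k^*\otimes T\sum_jh_{kj}h_{kj}^*.$$

We have $\Xi=O(\eta^{-2})$ and $\mathcal K(\Xi_2)=c\sum_kf_kf_k^*$. Let $\Sigma=\sum_j\Phi^j(\Xi)$. Its first block $\Sigma_1$ is the limit of the iterates, started at zero, of the monotone map

$$N\mapsto\Xi_1+P\mathcal K(\Gamma^{-1}\Xi_2\Gamma^{-1})P+\mathcal M(N).$$

By (16), the image of $R$ under this map is

$$\Xi_1+cP\sum_k(f_kf_k^*+E_kRE_k^*)P+O(\eta).$$

In Case I this is at most $R$ by (11). In Case II it is at most $R$ because $\Xi_1\preceq(1-2\gamma+O(\eta))(I-P)$ and the second term is at most $(1-4\gamma)P$. Consequently,

$$\Sigma_1\preceq R,\qquad\text{and in Case II}\qquad\Sigma_1\preceq\Xi_1+(1-4\gamma)P+O(\eta)I. \tag{18}$$

**A fixed point $x$.** Put $\mathsf r=(0,\Psi_0^*\tilde\Psi,I)$, so that $Q(x)=\mathsf rGS\mathbf s$ by (15). Apply Lemma 2, with $\Xi$ rescaled, to each of the $T$ rows of $\mathsf r$. This gives

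$$\|\mathsf rGS\|_F^2=T^{-1}\mathrm{tr}(\mathsf r\Sigma\mathsf r^*)+O(\eta).$$

Now $\Sigma=\Xi+\mathbb EX\Sigma X^*$ and $\mathsf rX=(\Psi_0^*(I-\tilde\Psi\mathbf E\Psi^*)\mathcal X^*,0,0)$. Write $b=b(\phi)$ and $t_k=|p_k^*p(\xi)|^2$. By (9) and (18),

$$\|\mathsf rGS\|_F^2\le\sum_kt_k|b^*f_k|^2+T^{-1}\big\|R^{1/2}(I-\Psi\mathbf E^*\Psi^*)\Psi_0\big\|_F^2+O(\eta).$$

Replace $\mathbf E$ by $\bigoplus_kE_k\otimes p_kp_k^*\otimes I$. The difference is a bounded matrix tensored with $\Theta_k$ in each summand. The blocks of $\Psi^*\Psi_0$ have the form $u_k\otimes I_T$ with $\sum_k\|u_k\|^2=O(1)$. So the replacement changes the Frobenius norm by $O(\sqrt J)$, and the middle term by $O(\eta)$. That term becomes

$$\Big\|R^{1/2}\Big(a(x)-\sum_k(p_k^*p(\xi))\,E_k^*b\otimes p_k\Big)\Big\|^2=b^*Rb+\sum_kt_k\,b^*(F_kRF_k^*-R)b+O(\eta),$$

where we expanded the square and used Lemma 1. Therefore

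$$\|\mathsf rGS\|_F^2\le b^*Rb+\sum_kt_k\,b^*(H_k-R)b+O(\eta)\le1-\gamma+\gamma\sum_k|a(x)^*a_k|^2+O(\eta).$$

The last step is an identity in Case II. In Case I it follows from (12) and $\sum_kt_k\le\|\Psi\|^2\le1+O(\eta)$.

For a fixed matrix $N$, inequality (24) in Appendix C gives $\|N\mathbf s\|\le\|N\|_F+\sqrt{8t}\,\|N\|$ with probability at least $1-e^{-t}$. Here $\|\mathsf rGS\|=O(\eta^{-1}T^{-1/2})$ and $T\ge C\ell$. We obtain

$$\|Q(x)\|^2\le1-\gamma+\gamma\sum_k|a(x)^*a_k|^2+O(\eta). \tag{19}$$

For Theorem 3, repeat this step with the $L$ rows of $(b^*\otimes I_L,0,0)$. Put $m(\phi)=\sum_j|b^*b(\psi_j)|^2$. Then $b^*Pb\le1-m(\phi)+O(\eta)$, so (18) yields

$$\|\hat Q(\phi)\|^2\le m(\phi)+\frac{1-4\gamma}{1-2\gamma}\,b^*Pb+O(\eta)\le1-2\gamma+2\gamma\,m(\phi)+O(\eta). \tag{20}$$

Take a grid of mesh $\eta$ in the distance $\mathrm{dist}$, with $O(\eta^{-4}N_rN_tL^2)$ points. Choose $t$ to be a large multiple of $\ell$. By a union bound, with probability at least $1-\delta$ the inverse $G$ exists and (19), together with (20) when needed, holds on the whole grid.

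**All points.** Let $r(x)=\min_k\mathrm{dist}(x,x_k)$. At most one target is at distance less than $C/2$ from $x$. By Lemma 1, applied to $x$ and the other targets, those targets contribute $O(\eta)$ to (19). The Dirichlet kernel satisfies $|a(x)^*a_k|^2\le1-c_0\min\{1,\mathrm{dist}(x,x_k)^2\}$ for an absolute $c_0>0$. So on the grid,

$$\|Q(x)\|^2\le1-c_0\gamma\min\{1,r(x)^2\}+O(\eta). \tag{21}$$

The function $\|Q\|^2$ is a trigonometric polynomial of degree less than $n_j$ in coordinate $j$. By Bernstein's inequality, its derivatives of order at most three in the variables $n_jx_j$ are $O(\sup\|Q\|^2)$. It follows first that $\sup\|Q\|^2\le2$, and then that (21) holds everywhere. In particular, $\|Q(x)\|<1$ when $r(x)\ge\eta^{1/3}$.

Along any ray from $x_k$, equation (17) gives $\|Q\|^2=1+\varrho r^2+O(r^3)$ for some number $\varrho$. Evaluating (21) at $r=\eta^{1/3}$ shows that $\varrho\le-c_0\gamma+O(\eta^{1/3})$. Hence $\|Q\|<1$ for $0<r\le\eta^{1/3}$ as well. This proves (7).

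The same argument in one variable turns (20) into $\|\hat Q(\phi)\|<1$ away from the jammers. Proposition 2, with its extension to (8) in Appendix A, now proves Theorems 1(a), 2 and 3. ∎

### C. Failure below the threshold

Assume the hypotheses of Theorem 1(b). Since $\Lambda\le2K$, we have $1/2\le cK\le n$. The next lemma is proved in Appendix E.

**Lemma 4.** There are $\gamma_1=\gamma_1(\epsilon,n)>0$, numbers $\nu_1,\dots,\nu_K\in[0,1]$ and matrices $W_0,\dots,W_K$ with the following properties. Each $W_k$ is a nonnegative combination of matrices $b(\phi)b(\phi)^*$, and $\gamma_1I\preceq W_k\preceq2I$. Every profile of load at most $(1-\epsilon)\Lambda$, admissible or not, satisfies

$$K\,\mathrm{tr}(W_0ZZ^*)+\sum_{k=1}^K\big[\mathrm{tr}\,W_k(f_kf_k^*+Y_kY_k^*)-2\nu_k\mathrm{Re}\,b_k^*f_k\big]\ge\mathsf b+\gamma_1K, \tag{22}$$

where $\mathsf b=K\,\mathrm{tr}W_0+\sum_{k=1}^K(\mathrm{tr}W_k-2\nu_k)$.

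We use the construction of Section VII-A with $\mathcal B_k=\mathbb C^n$, $\mathcal P_k=\mathrm{span}\{p_k\}$, $\Theta_k=0$, $P=I$ and no test point. Put $\mathbf W=\bigoplus_{k=1}^KW_k$ and $\mathbf m=(\nu_ka_k\otimes h_k)_k$, and consider

$$\mathcal Q(q)=cK\,q^*W_0q+q^*A\mathbf WA^*q-2\,\mathrm{Re}\,\mathbf m^*A^*q.$$

**A certificate makes $\mathcal Q$ small.** Since $\int p(\xi)p(\xi)^*d\xi=I/(N_tL^2)$,

$$\int\|Q(\phi,\xi)\|^2d\xi=\frac{\|D\|_F^2}{N_tL}\,\|(b(\phi)^*\otimes I)q\|^2.$$

The lower-tail inequality for independent nonnegative variables gives $\|D\|_F^2\ge(1-\eta)N_tT$, except with probability $\exp(-\eta^2N_tLT/(6\mu))\le\delta/3$.

Suppose that $\sup\|Q\|\le1$ and $Q(x_k)=h_k$ for all $k$. Expand each $W_k$ in the matrices $b(\phi)b(\phi)^*$. The three terms of $\mathcal Q(q)$ are then at most $K\,\mathrm{tr}W_0/(1-\eta)$, $\sum_k\mathrm{tr}W_k$ and $-2\sum_k\nu_k$. Hence

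$$\mathcal Q(q)\le\mathsf b+O(\eta K). \tag{23}$$

**A profile associated with $\mathcal Q$.** The map

$$V\mapsto cKW_0+c\sum_k(V^{-1}+W_k^{-1})^{-1}$$

is monotone and bounded by $4nI$. Its iterates from $cKW_0$ increase to a fixed point $V$, and $V^{\pm1}=O(1)$. Put

$$E_k=(V+W_k)^{-1}W_k,\qquad F_k=I-E_k,\qquad f_k=\nu_k(V+W_k)^{-1}b_k.$$

Since $VE_k=W_kF_k=(V^{-1}+W_k^{-1})^{-1}$, we have

$$V=cKW_0+c\sum_k(E_k^*VE_k+F_k^*W_kF_k).$$

Thus $\mathcal M_0^*(V)\preceq(1-\gamma)V$ with $1/\gamma=O(1)$. The series $R_0=\sum_j\mathcal M_0^j(c\sum_kf_kf_k^*)$ therefore converges, and $R_0=c\sum_k(f_kf_k^*+E_kR_0E_k^*)$.

The profile with these $f_k$, with $Z=R_0^{1/2}$ and with $Y_k=F_kZ$ has load at most $1/c\le(1-\epsilon)\Lambda$. Computing $\mathrm{tr}(VR_0)$ from the equations for $V$ and for $R_0$ gives

$$\sum_kf_k^*Vf_k=K\,\mathrm{tr}(W_0R_0)+\sum_k\mathrm{tr}(W_kY_kY_k^*).$$

So the left side of (22) equals $-\sum_k\nu_kb_k^*f_k=-\mathbf m^*\mathbf f$.

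**The minimum of $\mathcal Q$.** As in Case I, the matrix $R=\sum_j\mathcal M_0^j(I)$ is $O(1)$ and satisfies $\mathcal M_0(R)=R-I$. The hypotheses of Lemma 2 follow from (16) as before. Define

$$\mathcal L_0=\begin{pmatrix}I-c\sum_kE_k&-A\\\mathbf EA^*&I-\mathbf E\end{pmatrix}.$$

Then $(I-X+\mathbb EX^2)\,\mathrm{diag}(I,\Gamma)=\mathcal L_0+O(\eta)$, so $\mathcal L_0^{-1}=G+O(\eta)$ on the event of Lemma 2. Let $(q,w)=\mathcal L_0^{-1}(0,\mathbf f)$. Multiplying the two equations by $V$ and by $V+\mathbf W$ gives

$$cKW_0q=AVw,\qquad\mathbf WA^*q+Vw=\mathbf m.$$

Hence $q$ is a stationary point of the convex function $\mathcal Q$, and so minimizes it.

Apply the bound on $u^*(G-I)u'$ to the vectors $(0,V\mathbf W^{-1}\mathbf m)$ and $(0,\mathbf f)$, whose norms are $O(\sqrt K)$. Since $\mathbf m-V\mathbf f=\mathbf W\mathbf f$, with probability at least $1-\delta/3$ we obtain

$$\min\mathcal Q=-\mathbf m^*\mathbf W^{-1}(\mathbf m-Vw)=-\mathbf m^*\mathbf f+O(\eta K)\ge\mathsf b+\gamma_1K-O(\eta K).$$

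For small $\eta$ this is incompatible with (23), so no certificate exists.

**The atomic norm of $U$.** It remains to check that $\|U\|_{\mathcal A}=\sum_k\alpha_k$. Take $\tilde\Psi$ and $\mathbf f$ as in Case II, with $P=I$; neither involves $D$. The polynomial $(a(x)^*\otimes I)\tilde\Psi\mathbf f$ has value $h_k$ and zero derivatives at $x_k$.

As a linear function of $\mathbf s$, it has squared Frobenius norm $\sum_k|a(x)^*a_k|^2+O(\eta)$ and operator norm $O(J^{-1/2})$. With probability at least $1-\delta/3$, it therefore satisfies (19) with $\gamma=1$ on the grid. The last step of Section VII-B bounds its norm by one everywhere. Thus $\|U\|_{\mathcal A}\ge\mathrm{Re}\,(\tilde\Psi\mathbf f)^*U=\sum_k\alpha_k$. The converse part of Proposition 2 proves Theorem 1(b). ∎

## Appendix A. Proofs of Propositions 1 and 2

*Proposition 1.* The profile $Z=I$, $f_k=b_k$, $Y_k=I-b_kb_k^*$ is admissible and has load at most $2\kappa$.

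Now take any admissible profile of load at most $\lambda$. Put $R=ZZ^*$, and let $\mathcal N_k$ be the $k$th term of (5). Since $b_k^*Y_k=0$, we have $b_k^*\mathcal N_kb_k=b_k^*(I+R)b_k$. Hence $\mathrm{tr}((I+R)^{-1}\mathcal N_k)\ge1$. Also $\mathrm{tr}R=n\int b^*Rb\,d\phi\le n$. Summing over $k$ and using concavity gives

$$K\le\lambda\,\mathrm{tr}\big(R(I+R)^{-1}\big)\le\lambda n/2.$$

If $K_0$ targets share the vector $b$, then $K_0(1+b^*Rb)\le\lambda\,b^*Rb$. Since $b^*Rb\le1$, this gives $\lambda\ge2K_0$.

Finally, $\sum_k|b(\phi)^*f_k|^2\le\lambda$ for all $\phi$. By Bernstein's inequality, $|b(\phi)^*f_k|\ge1/2$ within $1/(2\pi n)$ of $\phi_k$. So each of $4n$ equal arcs contains at most $4\lambda$ AoAs. For a unit vector $u$, put $F=|b(\phi)^*u|^2$. The maximum of $F$ on an arc is at most the integral of $4nF+|F'|$ over that arc, and these integrals sum to at most $4+2\pi$. Hence $\kappa\le4(4+2\pi)\lambda\le42\lambda$. ∎

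*Proposition 2.* The atomic norm is attained by a finite decomposition, by compactness and Carathéodory's theorem. Every feasible decomposition $\sum_ja(x_j')\otimes u_j$ satisfies

$$\sum_j\|u_j\|\ge\mathrm{Re}\sum_jQ(x_j')^*u_j=\mathrm{Re}\,q^*y=\sum_k\alpha_k.$$

By (7), equality forces all nonzero terms to lie at the $x_k$. The map from their coefficients to $y$ is the adjoint of a surjection, so the coefficients are the true ones.

The same proof applies to (8) if, in addition, $\hat Q(\psi_j)=g_j$, $\|\hat Q\|<1$ elsewhere, and the map that includes the values $\hat Q(\psi_j)$ is onto.

Conversely, if $U$ solves (3), some $\mathcal X^*q$ is a subgradient of the norm at $U$. Then $\sup\|Q\|\le1$ and $\sum_k\alpha_k\mathrm{Re}\,Q(x_k)^*h_k=\sum_k\alpha_k$, which forces $Q(x_k)=h_k$. ∎

## Appendix B. Proof of Lemma 1

We use smooth majorants, as in proofs of the large sieve. Call a coordinate *long* if $n_j\ge2\Delta$. Only long coordinates can separate two points, and below all multi-indices refer to these coordinates. After reversing the sign of the delay,

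$$u_k(m)=\Big(\prod_jn_j\Big)^{-1/2}\pi_k(\bar m)\,e^{i2\pi m\cdot x_k},\qquad\bar m=(m_j/n_j)_j.$$

Here $\pi_k$ is a vector-valued polynomial of degree at most one in each variable. Let $\|\pi_k\|_2$ be its $L^2$ norm on the centered unit cube. Extend $u_k$ by this formula to the whole shifted integer lattice. The original indices are exactly those for which $\bar m$ lies in the cube.

For smooth compactly supported $\chi$, Poisson summation gives

$$\sum_m\chi(\bar m)\,u_k(m)^*u_l(m)=\sum_{r}\pm\widehat{\chi\pi_k^*\pi_l}\big((n_j(r_j+x_{kj}-x_{lj}))_j\big),$$

where $r$ runs over integer vectors and the sign is positive at $r=0$. The transform at $t$ is at most $C_\chi\|\pi_k\|_2\|\pi_l\|_2\|t\|_\infty^{-5}$ in modulus. There are at most four coordinates. So for $F=\sum_ku_k$, the Schur test yields

$$\sum_m\chi(\bar m)\|F(m)\|^2=\sum_k\int\chi\|\pi_k\|^2+O_\chi(\Delta^{-1})\sum_k\|\pi_k\|_2^2.$$

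Choose $0\le\chi_-\le1_{\rm cube}\le\chi_+$, supported in the doubled cube, with $\int(\chi_+-\chi_-)$ small. Then take $\Delta$ large. The polynomials $\pi_k$ are bounded on the doubled cube by an absolute multiple of $\|\pi_k\|_2$. It follows that $\|F\|^2/\sum_k\|\pi_k\|_2^2$ is as close to one as desired. Applying this also to each single term proves the first claim.

For the second claim, let $u$ lie in the range of $I-P$. It is a sum of terms of the same form, located at points $(\psi_j,\xi)$ with $\xi$ on the DFT grid. Their squared norms sum to $O(\|u\|^2)$, by the first claim for the jammers and orthogonality of the DFT vectors. These points are $1$-separated and at distance at least $\Delta$ from the targets.

The Schur test therefore bounds $|\sum_m\chi_-u^*F|$ by $O_{\chi_-}(\Delta^{-1})\|u\|\|F\|$. The rest of the inner product $u^*F$ is at most $\|u\|(\sum_m(\chi_+-\chi_-)\|F(m)\|^2)^{1/2}$. Both can be made smaller than $\zeta\|u\|\|F\|/2$. ∎

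## Appendix C. Proof of Lemma 2

**Cited results.** Let $\mathcal H$ be a Hermitian matrix of size $d'$ that is a constant plus a sum of independent centered Hermitian matrices. The summands are either bounded in norm by $r$, or Gaussian, in which case put $r=0$. Let $\sigma^2=\|\mathbb E(\mathcal H-\mathbb E\mathcal H)^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries.

Write the Gaussian matrix with the same mean and covariance in terms of independent standard real Gaussians. Replacing these by free semicircular variables gives an operator $\mathcal H_{\rm fr}$. Let $\mathbb E_{\rm fr}$ be the entrywise trace. The following hold with an absolute constant $C_0$.

1. For $t\ge\log d'$, with probability at least $1-2d'e^{-t}$, every eigenvalue of $\mathcal H$ is within
$$C_0\big[(\mathsf v\sigma)^{1/2}t^{3/4}+\mathsf vt^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt\big]$$
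of the spectrum of $\mathcal H_{\rm fr}$. This is [16, Theorem 2.1] and [17, Theorem 2.14, "Sharp matrix concentration"].

2. For $\vartheta>0$,
$$\|\mathbb E(\mathcal H-i\vartheta)^{-1}-\mathbb E_{\rm fr}(\mathcal H_{\rm fr}-i\vartheta)^{-1}\|\le C_0\big[\mathsf v^2\sigma^2\vartheta^{-5}+(r\sigma^2+r^3\log d')\vartheta^{-4}\big].$$
This combines [16, Theorem 2.8] and [17, Theorem 2.9, "Resolvent universality"].

We also use [20, Theorem 6.7]. Let $F$ be a real function of independent variables, and let $F_i$ be its infimum over the $i$th variable. Then

$$\sum_i(F-F_i)^2\le\mathsf w\ \text{ almost surely}\quad\Longrightarrow\quad\mathbb P\{F>\mathbb EF+\sqrt{2\mathsf wt}\}\le e^{-t}. \tag{24}$$

**The free model.** Put $\mathcal L=I-X+\mathbb EX^2$ and

$$\mathcal H=\begin{pmatrix}\Xi&\mathcal L\\\mathcal L^*&0\end{pmatrix},\qquad\text{so that}\qquad\mathcal H^{-1}=\begin{pmatrix}0&G^*\\G&-G\Xi G^*\end{pmatrix}$$

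whenever either inverse exists. Here $\sigma\le M_0$, $\mathsf v\le2\beta$ and $r\le\sqrt\mu\,\beta$.

Let $X_i$ be the coefficients of the Gaussian model of $X$. Realize the semicircular variables on the full Fock space as $l_i+l_i^*$. Here $l_i^*l_j=\delta_{ij}$, each $l_i^*$ annihilates the vacuum, and $\mathbb E_{\rm fr}$ is compression to the vacuum. Put $\mathsf c=\sum_iX_i\otimes l_i$ and $\mathsf a=\sum_iX_i\otimes l_i^*$. Since $\mathsf{ac}=\mathbb EX^2$,

$$\mathcal L_{\rm fr}=(I-\mathsf a)(I-\mathsf c).$$

Moreover, $\mathsf a^jN\mathsf a^{*j}=\Phi^j(N)$ and $\mathsf c^{*j}\mathsf c^j=\Phi^{*j}(I)$. Both Neumann series therefore converge, and $G_{\rm fr}=(I-\mathsf c)^{-1}(I-\mathsf a)^{-1}$ has norm at most $M_0^2$. Compressing to the vacuum gives

$$\mathbb E_{\rm fr}G_{\rm fr}=I,\qquad\mathbb E_{\rm fr}G_{\rm fr}\Xi G_{\rm fr}^*=\sum_j\Phi^j(\Xi).$$

Also $\|\mathcal H_{\rm fr}^{-1}\|\le2M_0^4$. The first cited result gives $\|\mathcal H^{-1}\|\le4M_0^4$ with probability at least $1-4de^{-t}$.

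**Concentration.** Choose $\vartheta=\vartheta(M_0,\zeta)$ so small that, on this event, both inverses are within $\zeta/4$ of their resolvents at $i\vartheta$. By the second cited result, the expected resolvents differ by at most $\zeta/4$. It remains to show that $e^*\mathcal Re'$ concentrates, where $\mathcal R=(\mathcal H-i\vartheta)^{-1}$ and $e,e'$ are unit vectors.

For Gaussian entries, this function is $\beta\vartheta^{-2}$-Lipschitz, so Gaussian concentration applies. For bounded entries, changing the $i$th entry adds a matrix $\Delta_i$ to $\mathcal H$. The new resolvent $\mathcal R_i$ satisfies

$$\mathcal R_i-\mathcal R=-\mathcal R\Delta_i\mathcal R+\mathcal R\Delta_i\mathcal R_i\Delta_i\mathcal R.$$

The Frobenius bound on $X$ gives $\sum_i|e^*\mathcal R\Delta_i\mathcal Re'|^2\le16\mu\beta^2\vartheta^{-4}$ and $\|\Delta_i\|^2\le4\mu\beta^2$.

By the block form of $X$, the matrix $\Delta_i^2$ is the squared modulus of the change times the expected square of the $i$th summand. Hence $\|\sum_i\Delta_i^2\|\le4\mu\sigma^2$. The squared moduli of the second-order terms therefore sum to at most $16\mu^2\beta^2\sigma^2\vartheta^{-6}$.

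Apply (24) to the real and imaginary parts and to their negatives. Each of the two required entries is within $\zeta/4$ of its mean, except with probability $4e^{-t}$. ∎

## Appendix D. Proof of Lemma 3

Define

$$\hat f_k=(1-s)f_k+sb_k,\qquad\hat Y_k=[(1-s)Y_k,\ s^{3/4}(I-f_kb_k^*)],\qquad\hat Z=[(1-s)Z,\ s^{3/4}I].$$

Then $b_k^*\hat f_k=1$, and the two claims about $\hat Z$ hold for small $s$.

Integrating (4) gives $\|f_k\|^2\le n$. Since $b_k^*(I-f_kb_k^*)=0$, it follows that $\|b^*(I-f_kb_k^*)\|^2\le4n(1-|b^*b_k|^2)$. By convexity,

$$\|b^*[\hat f_k,\hat Y_k]\|^2\le1-(s-4ns^{3/2})(1-|b^*b_k|^2),$$

which gives the third claim for small $s$. Finally,

$$\hat{\mathcal N}\preceq\big((1+t)(1-s)^2+s^{3/2}\big)\mathcal N+(1+1/t)s^2KI.$$

For $s$ small in terms of $t$ and $n$, the right side is at most

$$(1+2t)(1-s)^2\lambda ZZ^*+(4+1/t)s^2n\lambda I\preceq(1+2t)\lambda\hat Z\hat Z^*.\qquad∎$$

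## Appendix E. Proof of Lemma 4

Measure the violation of (4) by

$$d_0=\big(\max_\phi\|b^*Z\|^2-1\big)_+,\qquad d_k=\big(\max_\phi\|b^*[f_k,Y_k]\|^2-1\big)_++2(1-\mathrm{Re}\,b_k^*f_k)_+.$$

We first claim that every profile of load at most $\lambda=(1-\epsilon)\Lambda$ satisfies

$$Kd_0+\sum_{k=1}^Kd_k\ge\gamma_0K \tag{25}$$

for some $\gamma_0=\gamma_0(\epsilon,n)\in(0,1]$.

For every $\zeta>0$ there is $C_\zeta$, depending also on $n$, such that $[f_k,Y_k]$ is within squared distance $\zeta+C_\zeta d_k$ of a pair satisfying its constraints in (4). To see this, reduce to $\phi_k=0$ by a diagonal unitary matrix. Reduce to $m=n$ by adding zero columns or factoring out a matrix with orthonormal rows. The function $d_k$ is then continuous on a fixed finite-dimensional space. It vanishes exactly on the feasible pairs and grows quadratically, so compactness gives the bound.

Replace each pair in this way, and replace $Z$ by $\tilde Z=Z/\sqrt{1+d_0}$. The new profile is admissible, and $\|Z-\tilde Z\|^2\le nd_0$. If (25) fails, then with $t=\epsilon/10$,

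$$\tilde{\mathcal N}\preceq(1+t)(1+\gamma_0)\lambda\tilde Z\tilde Z^*+2(1+1/t)\big(\zeta+(C_\zeta+n)\gamma_0\big)KI.$$

Choose $\zeta$, and then $\gamma_0\le t$, so that the last term is at most $s(t,n)^2KI$. Since $\lambda\ge K/n$, Lemma 3 gives $\Lambda\le(1+2t)(1+t)^2(1-\epsilon)\Lambda<\Lambda$. This contradiction proves (25).

Now let each $W_k$ range over the convex hull of $0$ and the matrices $b(\phi)b(\phi)^*$, and let each $\nu_k$ range over $[0,1]$. Let $\mathcal F$ be the left side of (22) minus $\mathsf b$. It is continuous and affine on this compact convex set of weights, and its maximum is the left side of (25).

Two profiles can be mixed by taking $\vartheta f_k+(1-\vartheta)f_k'$, $[\sqrt\vartheta\,Y_k,\sqrt{1-\vartheta}\,Y_k']$ and $[\sqrt\vartheta\,Z,\sqrt{1-\vartheta}\,Z']$. The mixture has load at most $\lambda$. For all weights, its value of $\mathcal F$ is at most the corresponding convex combination of the two values.

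Under these conditions, Fan's minimax theorem [21] allows the infimum over profiles and the maximum over weights to be interchanged. So one choice of weights has $\mathcal F\ge\gamma_0K$ for every profile of load at most $\lambda$.

Finally, add $\gamma_1I=\gamma_1\sum_{j=1}^nb(j/n)b(j/n)^*$ to every $W_k$, with $\gamma_1=\gamma_0/(2n+1)$. This lowers $\mathcal F$ by at most $2n\gamma_1K$, which proves (22). ∎
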